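\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks[4]

\title[Compressions to random Krylov subspaces]{Compressions of self-adjoint
operators to random Krylov subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a self-adjoint operator on a finite dimensional Hilbert space,
with at least $k$ distinct eigenvalues. The Lanczos method computes the Ritz
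values of $T$, which are the eigenvalues of its compression to the span of
$v,Tv,\dotsc,T^{k-1}v$. It is shown that for $v$ uniform on the unit sphere
the distribution of the Ritz values is nearly deterministic, with no further
hypothesis on the spectrum or the dimension. It satisfies a
Dvoretzky--Kiefer--Wolfowitz inequality, so that its Kolmogorov distance from
its mean is $O(k^{-1/2})$. Its Kantorovich--Rubinstein distance from its mean
is $O(k^{-1})$ times the spectral diameter, again with subgaussian tails.
Both rates are optimal in the worst case.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $T$ be a self-adjoint operator on a real or complex Hilbert space
$\mathcal{H}$ of dimension $n$, with eigenvalues
$\lambda_1\ge\dotsb\ge\lambda_n$. For a $k$-dimensional subspace $E$ with
orthogonal projection $\pi_E$, write $T_E=\pi_ET\vert_E$ for the compression
of $T$ to $E$. Let $\theta_1\ge\dotsb\ge\theta_k$ be its eigenvalues and
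\[
\mu_E=\frac1k\sum_{j=1}^k\delta_{\theta_j}
\]
its spectral distribution. Whatever $T$ may be, $\mu_E$ hardly depends on $E$
when $E$ is a large random coordinate subspace, by a theorem of Chatterjee
and Ledoux \cite{CL}, or a uniformly distributed subspace, by a theorem of
E.\ and M.\ Meckes \cite{MM}.

The compressions used to compute eigenvalues are of neither kind. The Lanczos
method draws one random vector $v$ and compresses $T$ to the \emph{Krylov
subspace}
\[
\mathcal{K}_k(T,v)=\operatorname{span}\{v,Tv,\dotsc,T^{k-1}v\};
\]
the $\theta_j$ are then called \emph{Ritz values}. This subspace is built
from $T$ itself, no new randomness enters as $k$ grows, and the subspace can
be extremely sensitive to $v$. The main result of this paper is that $\mu_E$
is nevertheless concentrated, for every $T$ and any number of steps.

\begin{thm}\label{T:main}
Let $T$ be a non-scalar self-adjoint operator on $\mathcal{H}$ with at least
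$k$ distinct eigenvalues. Let $v$ be uniformly distributed on the unit sphere
of $\mathcal{H}$, let $E=\mathcal{K}_k(T,v)$, and let $\mu=\E\mu_E$. Then for
every $t>0$,
\begin{equation}\label{E:d1}
\E d_1(\mu_E,\mu)\le C\frac{\rho(T)}{k},\qquad
\Prob\big[d_1(\mu_E,\mu)\ge t\big]
 \le C\exp\left[-c\frac{k^2t^2}{\rho(T)^2}\right],
\end{equation}
and
\begin{equation}\label{E:dinfty}
\E d_\infty(\mu_E,\mu)\le \frac{C}{\sqrt{k}},\qquad
\Prob\big[d_\infty(\mu_E,\mu)\ge t\big]\le C\exp\big[-ckt^2\big].
\end{equation}
\end{thm}

Here and below $C,c>0$ are absolute constants,
$\rho(T)=\frac12(\lambda_1-\lambda_n)$, and
\[
d_1(\mu,\nu)=\norm{F_\mu-F_\nu}_{L^1(\R)},\qquad
d_\infty(\mu,\nu)=\norm{F_\mu-F_\nu}_{L^\infty(\R)}
\]
are the Kantorovich--Rubinstein and Kolmogorov distances, written in terms of
distribution functions. The hypothesis on the number of distinct eigenvalues
says only that $\dim E=k$ almost surely.

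The second inequality in \eqref{E:dinfty} has the form of the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW} for $k$ independent
samples. The estimate \eqref{E:d1} is much stronger than its counterpart for
independent samples. It says that between two independent runs of the method,
the expected \emph{total} displacement of all $k$ Ritz values is at most a
constant times $\rho(T)$. The difference between the two rates is real, and
neither bound improves with $n$.

\begin{thm}\label{T:sharp}
Let $k\ge4$ and $n\ge2k$. In the setting of Theorem \ref{T:main}, there is an
operator $T$ with $\E d_1(\mu_E,\mu)\ge c\rho(T)/k$, and there is an operator
$T$ with $\E d_\infty(\mu_E,\mu)\ge c/\sqrt{k}$.
\end{thm}

At the cost of a logarithm, the measure $\mu$ in the first bound can be
replaced by an explicit one, carried by the Gauss quadrature nodes of the
spectral distribution of $T$.

\begin{thm}\label{T:location}
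In the setting of Theorem \ref{T:main}, let $\nu$ be the uniform distribution
on the zeros of the monic polynomial $p$ of degree $k$ which minimizes
$\norm{p(T)}_{HS}$. Then
\[
\E d_1(\mu_E,\nu)\le C\frac{\rho(T)\log 2k}{k}.
\]
\end{thm}

Finally, smooth statistics have bounded fluctuations on every scale, and the
rate $k^{-1/2}$ in \eqref{E:dinfty} can be attained only when the spectrum
has very small gaps.

\begin{thm}\label{T:local}
In the setting of Theorem \ref{T:main}, the following hold.
\begin{enumerate}
\item Let $\phi\in C^2(\R)$ be supported in $[-2,2]$ with $\abs{\phi''}\le1$.
For all $x\in\R$ and $r,t>0$, the sum $L=\sum_j\phi((\theta_j-x)/r)$
satisfies $\Prob[\abs{L-\E L}\ge t]\le Ce^{-ct^2}$.
\item If distinct eigenvalues of $T$ differ by at least $\Delta>0$, then
\[
\E d_\infty(\mu_E,\mu)\le\frac{C}{k}
\sqrt{\log(2k)\,\log\big(2+\rho(T)/\Delta\big)}.
\]
\end{enumerate}
\end{thm}

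The closest earlier result is due to Garza-Vargas and Kulkarni \cite{GVK}.
They proved concentration of the output of the Lanczos method for $k$ up to a
multiple of $\log n$, under an equidistribution hypothesis on the spectrum.
For $k$ proportional to $n$, Kuijlaars \cite{Kuijlaars} found the limit of
$\mu_E$ along sequences of operators with sufficiently regular spectra.
Section \ref{S:discussion} compares these results with the present ones. It
also treats block Krylov subspaces, and shows that Theorem \ref{T:main} does
not extend to general non-self-adjoint operators.

\section{Proof of Theorem \ref{T:main}}\label{S:proof}

Write $\rho=\rho(T)$, and let $A\lesssim B$ stand for $A\le CB$. For a random
variable $X$, let $\norm{X}_\psi=\sup_{p\ge1}p^{-1/2}\norm{X}_{L^p}$. Up to
absolute constants, $\norm{X}_\psi\le a$ is equivalent to the tail bound
$\Prob[\abs{X}\ge t]\lesssim e^{-ct^2/a^2}$. For centered $X$ it is also
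equivalent to $\log\E e^{uX}\lesssim a^2u^2$ for all $u\in\R$.

Fix an orthonormal eigenbasis of $T$. One may take $v=g/\norm{g}_2$, where
the $g_i$ are independent standard real or complex Gaussian variables. Put
$w_i=\abs{g_i}^2$ and $\xi_i=\log w_i$. Vectors in $\R^n$ will also be
regarded as diagonal matrices. Removing the phases of the $g_i$ is a unitary
operation commuting with $T$, and complexification does not change
eigenvalues. We may therefore assume that
\[
E=E(\xi)=e^{\xi/2}E_0,\qquad
E_0=\mathcal{K}_k\big(T,(1,\dotsc,1)\big)\subseteq\C^n.
\]

Let $\ind A$ denote the number of negative eigenvalues of a self-adjoint
operator $A$, and let
\[
N(x)=\#\{j:\theta_j<x\}=\ind(T-x)_E.
\]
By Sylvester's law of inertia, for every real diagonal $S$ and $\eta\in\R^n$,
\begin{equation}\label{E:inertia}
\ind S_{E(\xi+\eta)}=\ind(e^\eta S)_{E(\xi)}.
\end{equation}
In particular, changing one coordinate of $\xi$, by any amount, changes
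$\ind S_{E(\xi)}$ by at most $1$.

The density of $\xi_i$ is proportional to $\exp[\frac\beta2(t-e^t)]$, with
$\beta=1$ or $2$. It is log-concave, so it has a positive Cheeger constant
and satisfies a Poincar\'e inequality. The following two dimension-free
results therefore apply. The first is due to Bobkov and Houdr\'e \cite{BH}.
The second is the extension by Bobkov and Ledoux \cite{BL} of a theorem of
Talagrand \cite{Talagrand}.

\begin{thm}\label{T:product}
Let $\xi\in\R^m$ have independent coordinates with the above density. Then
for every Lipschitz function $F:\R^m\to\R$,
\begin{equation}\label{E:cheeger}
\E\abs{F(\xi)-\E F(\xi)}\lesssim\E\norm{\nabla F(\xi)}_2.
\end{equation}
Moreover, for every Borel set $A$ with $\Prob[\xi\in A]\ge\frac12$ and every
$t>0$,
\begin{equation}\label{E:two-level}
\Prob\big[\xi\notin A+tB_2^m+t^2B_1^m\big]\lesssim e^{-ct^2},
\end{equation}
where $B_p^m$ is the unit ball of $\ell_p^m$.
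\end{thm}

The second inequality will be used in the following form, which does not
require continuity.

\begin{lemma}\label{L:concentration}
Let $F$ and $Y\ge0$ be bounded Borel functions on $\R^m$. Suppose that
changing one coordinate changes $F$ by at most $a$, and that
\[
\abs{F(\xi+\eta)-F(\xi)}\le a(1+\norm{\eta}_\infty)+Y(\xi)
\]
for all $\xi,\eta\in\R^m$. Then
$\norm{F-\E F}_{L^p}\lesssim a\sqrt p+\norm{Y}_{L^p}$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Let $M$ be a median of $F$, let $A=\{F\le M\}$, and let $t\ge1$. A vector in
$tB_2^m+t^2B_1^m$ has at most $t$ coordinates of modulus greater than $2t$.
So from any $\xi\in A+tB_2^m+t^2B_1^m$ one reaches $A$ by first moving at
most $2t$ in $\ell_\infty^m$ and then changing at most $t$ coordinates. This
gives $F(\xi)\le M+4at+Y(\xi)$. The same argument applies to $-F$, so by
\eqref{E:two-level},
\[
\Prob\big[\abs{F-M}-Y>4at\big]\lesssim e^{-ct^2}.
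\]
The lemma follows, since $\norm{F-\E F}_{L^p}\le2\norm{F-M}_{L^p}$.
\end{proof}

The Ritz values are simple, because $T_E$ has a cyclic vector. Hence
$\theta(\xi)=(\theta_1,\dotsc,\theta_k)$ is a smooth function of $\xi$. The
next lemma bounds its derivative independently of $k$ and $n$.

\begin{lemma}\label{L:Lipschitz}
For all $\xi,\eta\in\R^n$,
\[
\norm{\theta(\xi+\eta)-\theta(\xi)}_1\le\rho\norm{\eta}_\infty
\qquad\text{and}\qquad
\sum_{j=1}^k\norm{\nabla\theta_j(\xi)}_2\le\rho.
\]
\end{lemma}

\begin{proof}
Let $y_1,\dotsc,y_k\in E$ be orthonormal eigenvectors of $T_E$. The
$\theta_j$ are the critical values of
$\inprod{e^\xi Tu}{u}/\inprod{e^\xi u}{u}$ on $E_0\setminus\{0\}$.
Differentiating this quotient at a critical point gives Markov's formula
(cf.\ \cite[\S6.12]{Szego}):
\begin{equation}\label{E:Markov}
\frac{\partial\theta_j}{\partial\xi_i}=(\lambda_i-\theta_j)\abs{y_j(i)}^2.
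\end{equation}
Since $\dim(E+TE)\le k+1$, the operator $(I-\pi_E)T\pi_E$ has rank at most
one. It is unchanged when a scalar is added to $T$, so its norm is at most
$\rho$. Therefore $(T-\theta_j)y_j=\alpha_jq$ for a single unit vector $q$,
with $\sum_j\abs{\alpha_j}^2\le\rho^2$, and \eqref{E:Markov} equals
$\alpha_jq(i)\overline{y_j(i)}$. By the Cauchy--Schwarz and Bessel
inequalities,
\[
\sum_j\abs{\inprod{\nabla\theta_j}{\eta}}
=\sum_j\abs{\alpha_j}\abs{\inprod{\eta q}{y_j}}
\le\rho\norm{\eta q}_2\le\rho\norm{\eta}_\infty.
\]
Integrating along a segment gives the first claim. For the second, put
$\ell_i=\sum_j\abs{y_j(i)}^2\le1$, the $i$th diagonal entry of $\pi_E$. Then
\begin{equation}\label{E:gradient}
\sum_j\norm{\nabla\theta_j}_2
=\sum_j\abs{\alpha_j}\Big(\sum_i\abs{q(i)}^2\abs{y_j(i)}^2\Big)^{1/2}
\le\rho\Big(\sum_i\abs{q(i)}^2\ell_i\Big)^{1/2},
\end{equation}
which is at most $\rho$.
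\end{proof}

Recall that $k\,d_1(\mu_{E(\xi)},\mu_{E(\xi')})
=\norm{\theta(\xi)-\theta(\xi')}_1$. Take $\xi'$ to be an independent copy of
$\xi$. Convexity of $d_1$, \eqref{E:cheeger} and Lemma \ref{L:Lipschitz} give
\[
k\,\E d_1(\mu_E,\mu)\le\E\norm{\theta(\xi)-\theta(\xi')}_1
\le2\sum_j\E\abs{\theta_j-\E\theta_j}\lesssim\rho.
\]
By \eqref{E:inertia} and Lemma \ref{L:Lipschitz}, the function
$k\,d_1(\mu_{E(\xi)},\mu)$ satisfies the hypotheses of Lemma
\ref{L:concentration} with $a=2\rho$ and $Y=0$. This proves \eqref{E:d1}.

\medskip

The proof of \eqref{E:dinfty} is longer. The function $N(x)$ is
discontinuous in $\xi$, and the bounded differences inequality gives only
$\Var N(x)\lesssim n$. The plan is to reveal the $\xi_i$ in groups, in order
of the distance from $\lambda_i$ to $x$. A group will have a bounded effect,
however many eigenvalues it contains, provided it spans one dyadic range of
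distances or a range with boundedly many Ritz values. The reason is that
compression to $E$ nearly commutes with rational functions of low degree.

Call a real diagonal matrix $S=\operatorname{diag}(s_1,\dotsc,s_n)$
\emph{admissible} if $\dim(E_0+SE_0)\le k+1$. The same inequality then holds
for every $E(\xi)$. The next lemma is a form of the standard exactness
property of Krylov methods.

\begin{lemma}\label{L:rational}
Let $S$ be admissible and $E=E(\xi)$. Let $h=P/Q$, where $P,Q$ are
polynomials of degree at most $d$ and $Q(S)$ is invertible. Then $E$ has a
subspace of codimension at most $d$ which $h(S)$ maps into $E$. If $Q(S_E)$
is also invertible, then $h(S)=h(S_E)$ on that subspace, so that
$h(S)_E-h(S_E)$ has rank at most $d$.
\end{lemma}

\begin{proof}
Let $F_j=\{u\in E:Su,\dotsc,S^ju\in E\}$, with $F_0=E$. Then $F_1$ has
codimension at most one in $E$, and so
$F_j=\{u\in F_{j-1}:S^{j-1}u\in F_1\}$ has codimension at most one in
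$F_{j-1}$. On $F_d$ one has $P(S)=P(S_E)$ and $Q(S)=Q(S_E)$. The required
subspace is $Q(S)F_d$.
\end{proof}

The case $d=1$ shows that $h(T)$ is admissible for every real M\"obius map
$h$ whose pole is not an eigenvalue of $T$.

\begin{lemma}\label{L:smooth}
Let $S$ be admissible and let $\phi\in C^2(\R)$ be real and supported in
$[-2,2]$. Then $L=\tr\phi(S_E)$ satisfies
$\norm{L-\E L}_\psi\lesssim\sup\abs{\phi''}$. The same holds conditionally on
any set of coordinates of $\xi$.
\end{lemma}

\begin{proof}
Assume $\abs{\phi''}\le1$. Let $\kappa(t)=(t-\mathrm{i})/(t+\mathrm{i})$. The
function $\phi\circ\kappa^{-1}$ on the unit circle has bounded second
derivative, so $\phi=\sum_{m\in\mathbb{Z}}c_m\kappa^m$ with
$\sum\abs{m}\abs{c_m}\lesssim1$. The operators $\kappa(S)^m$ and
$\kappa(S_E)^m$ are unitary, and by Lemma \ref{L:rational} they agree on a
subspace of $E$ of codimension at most $\abs{m}$. Summing over $m$ gives
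\[
\abs{L-\tr\pi_E\phi(S)}\lesssim1,\qquad
\norm{(I-\pi_E)\phi(S)\pi_E}_{\mathrm{tr}}\lesssim1,
\]
where $\norm{\cdot}_{\mathrm{tr}}$ is the trace norm. The derivative of
$\pi_{E(\xi)}$ in the direction $\eta$ is
\[
\tfrac12\big[(I-\pi_E)\eta\pi_E+\pi_E\eta(I-\pi_E)\big].
\]
So the derivative of $\tr\pi_E\phi(S)$ in that direction is
$O(\norm{\eta}_\infty)$, and
$\abs{L(\xi+\eta)-L(\xi)}\lesssim1+\norm{\eta}_\infty$. By \eqref{E:inertia},
applied to $S-x$ for all $x$, changing one coordinate changes $L$ by at most
$\int\abs{\phi'}\lesssim1$. Now apply Lemma \ref{L:concentration} to the
coordinates which are not being held fixed.
\end{proof}

For the next three lemmas, fix an invertible admissible $S$ and put
$J=\ind S_E$. Fix also a smooth even function $\varphi$ which is
nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$, and vanishes on
$[2,\infty)$. Put $L_r=\tr\varphi(S_E/r)$. Then $0\le L_r\le k$, the function
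$r\mapsto L_r$ is nondecreasing, and Lemma \ref{L:smooth} applies to each
$L_r$. The radii $r<R$ below are always integer powers of $2$. If
$\sigma_1,\dotsc,\sigma_k$ are the eigenvalues of $S_E$, then
\begin{equation}\label{E:counts}
\#\{j:2r\le\abs{\sigma_j}\le R/2\}\le L_{R/2}-L_r
\le\#\{j:r<\abs{\sigma_j}<R\}.
\end{equation}

The following deterministic estimate is the main step.

\begin{lemma}\label{L:annulus}
If $\eta$ is supported on $\{i:r<\abs{s_i}\le R\}$, then
\[
\abs{J(\xi+\eta)-J(\xi)}\le C(1+\norm{\eta}_\infty)+(L_{R/2}-L_r)(\xi).
\]
\end{lemma}

\begin{proof}
Let $m$ be the least positive odd integer with
$2^m\ge e^{\norm{\eta}_\infty}$. Suppose that $h_\pm$ are real rational
functions of degree at most $2m+1$, without real poles, such that
\begin{equation}\label{E:sandwich}
h_-(s_i)\le e^{\eta_i}s_i\le h_+(s_i)\qquad\text{for all } i.
\end{equation}
By \eqref{E:inertia}, $\ind h_+(S)_E\le J(\xi+\eta)\le\ind h_-(S)_E$, where
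$E=E(\xi)$. By Lemma \ref{L:rational}, these indices are within $2m+1$ of
$\ind h_\pm(S_E)$. Hence $\abs{J(\xi+\eta)-J(\xi)}$ is at most $2m+1$ plus
the number of $j$ for which $h_+(\sigma_j)$ or $h_-(\sigma_j)$ differs in
sign from $\sigma_j$. Two choices of $h_\pm$ are needed.

First suppose that $\eta$ is supported where $a\le\abs{s_i}\le2a$. Take
\[
h_\pm(t)=t\,f(t)^{\pm m},\qquad f(t)=\frac{t^2+at+a^2}{t^2-at+a^2}.
\]
The function $f$ is positive, satisfies $f(-t)=1/f(t)$, is at least $1$ on
$[0,\infty)$, and is at least $2$ on $[a,2a]$. Thus \eqref{E:sandwich} holds
and no sign changes. So $J$ changes by at most $2m+1$.

Next suppose that $\eta$ is supported where $a\le\abs{s_i}\le b$. Take
\[
h_\pm(t)=t\big(1\pm f(t)^m\big)=t\pm\abs{t}\abs{f(t)}^m,\qquad
f(t)=\frac{2(a+b)t}{t^2+ab}.
\]
Since $\abs{f(t)}\ge2$ for $a\le\abs{t}\le b$, \eqref{E:sandwich} holds. A
sign can change only where $\abs{f(t)}\ge1$, which forces
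$a/4\le\abs{t}\le4b$. So $J$ changes by at most
$2m+1+\#\{j:a/4\le\abs{\sigma_j}\le4b\}$.

If $R\le64r$, apply the first estimate at most six times. Otherwise, begin by
changing the coordinates with $8r<\abs{s_i}\le R/8$, using the second
estimate and \eqref{E:counts}. Then apply the first estimate to each of the
six remaining dyadic ranges.
\end{proof}

Let $\mathcal{F}_r$ be the $\sigma$-algebra generated by
$\{\xi_i:\abs{s_i}\le r\}$, and let $\E_r$ denote conditional expectation
given $\mathcal{F}_r$.

\begin{lemma}\label{L:step}
Conditionally on $\mathcal{F}_r$,
\[
\norm{\E_RJ-\E_rJ}_\psi\lesssim1+\E_r(L_{R/2}-L_r).
\]
The same holds unconditionally, with $\E$ in place of $\E_r$ on the right.
\end{lemma}

\begin{proof}
Put $Y=L_{R/2}-L_r$, and let $\E'$ denote integration over the coordinates
with $r<\abs{s_i}\le R$. With all other coordinates fixed, Lemmas
\ref{L:concentration} and \ref{L:annulus} give
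$\norm{J-\E'J}_{L^p}\lesssim\sqrt p+\norm{Y}_{L^p}$. Taking $L^p$ norms in
the other coordinates shows that this inequality also holds given only
$\mathcal{F}_r$, and unconditionally. In either case, Lemma \ref{L:smooth}
bounds $\norm{Y}_{L^p}$ by the corresponding mean of $Y$ plus $C\sqrt p$.
Finally, $\E_RJ-\E_rJ=\E_R(J-\E'J)$.
\end{proof}

In the next lemma, each radius is chosen according to what has already been
revealed.

\begin{lemma}\label{L:pointwise}
$\norm{J-\E J}_\psi\lesssim\sqrt k$.
\end{lemma}

\begin{proof}
Let $r_*\ge\max_i\abs{s_i}$ be a power of $2$. We show by downward induction
on $r<r_*$ that, for a suitable absolute constant $A$ and all
$\abs{u}\le1/A$,
\begin{equation}\label{E:induction}
\log\E_re^{u(J-\E_rJ)}\le Au^2(k+1-\E_rL_r).
\end{equation}
Condition on $\mathcal{F}_r$. Let $R$ be the largest power of $2$ in
$[2r,r_*]$ for which $\E_r(L_{R/2}-L_r)\le1$; note that $2r$ has this
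property. Put
\[
U=\E_RJ-\E_rJ,\qquad U'=\E_RL_R-\E_rL_R.
\]
By Lemmas \ref{L:step} and \ref{L:smooth}, there is an absolute constant
$C_0$ such that $\log\E_re^{aU+bU'}\le C_0(a^2+b^2)$ for all $a,b\in\R$. Take
$A=2C_0$.

If $R=r_*$, then $J-\E_rJ=U$, and \eqref{E:induction} follows from
$L_r\le k$. This includes the initial case $r=r_*/2$. If $R<r_*$, then
$\E_rL_R>\E_rL_r+1$ by the maximality of $R$. Using \eqref{E:induction} at
$R$,
\begin{align*}
\log\E_re^{u(J-\E_rJ)}
&\le Au^2(k+1-\E_rL_R)+\log\E_re^{uU-Au^2U'}\\
&\le Au^2(k-\E_rL_r)+2C_0u^2,
\end{align*}
which is \eqref{E:induction} at $r$.

For small $r$ the $\sigma$-algebra $\mathcal{F}_r$ is trivial, so
$\log\E e^{u(J-\E J)}\le A(k+1)u^2$ for $\abs{u}\le1/A$. For larger
$\abs{u}$ the same bound holds because $\abs{J-\E J}\le k$.
\end{proof}

Put $X(x)=N(x)-\E N(x)$. Taking $S=T-x$ shows that
\begin{equation}\label{E:pointwise}
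\norm{X(x)}_\psi\lesssim\sqrt k
\end{equation}
whenever $x$ is not an eigenvalue of $T$. A union bound over $x$ would lose a
factor $\sqrt{\log k}$. To avoid this loss, the increments of $X$ must be
estimated.

Let $Z$ consist of $\lambda_n$, $\lambda_1$, and the quantiles
$\min\{t:F_\mu(t)\ge j/k\}$ for $1\le j<k$. Then $\#Z\le k+1$, and every arc
of the circle $\R\cup\{\infty\}$ which misses $Z$ has $\mu$-measure at most
$1/k$. Let $\Omega$ be a countable dense subset of $\R$ which avoids $Z$, the
eigenvalues of $T$, and the atoms of $\mu$. Then
$k\,d_\infty(\mu_E,\mu)=\sup_{x\in\Omega}\abs{X(x)}$. For $x<y$ in $\Omega$,
let $D(x,y)\ge1$ be the number of distinct values of
\[
\left\lfloor\log_2\abs{\frac{z-x}{z-y}}\right\rfloor,\qquad z\in Z.
\]

\begin{lemma}\label{L:increment}
For $x<y$ in $\Omega$, $\norm{X(y)-X(x)}_{L^4}\lesssim\sqrt{D(x,y)}$.
\end{lemma}

\begin{proof}
Let $h(t)=(t-x)/(t-y)$ and $S=h(T)$, which is admissible and invertible.
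Almost surely neither $x$ nor $y$ is a Ritz value, and then $S_E-h(T_E)$ has
rank at most one by Lemma \ref{L:rational}. In particular $J=\ind S_E$ is
within $1$ of $\ind h(T_E)=N(y)-N(x)$.

Consider the radii $2^l$ and $2^{l+1}$, where $l$ ranges over the values
counted by $D(x,y)$. Add one very small and one very large power of $2$, so
that all the $\abs{s_i}$ lie between these two. This writes $J-\E J$ as a sum
of at most $2D(x,y)+1$ martingale differences $\E_RJ-\E_rJ$, one for each
pair $r<R$ of consecutive radii.

If $R=2r$, then $L_{R/2}-L_r=0$. Otherwise the intervals $(r,R)$ and
$(-R,-r)$ miss $h(Z)$. Each of them then contains on average at most one
eigenvalue of $h(T_E)$, and hence at most three of $S_E$. So
$\E(L_{R/2}-L_r)\le6$ by \eqref{E:counts}. By Lemma \ref{L:step}, all the
martingale differences are bounded in $L^4$ by an absolute constant.
Burkholder's inequality now gives
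$\norm{J-\E J}_{L^4}\lesssim\sqrt{D(x,y)}$.
\end{proof}

The quantity $D(x,y)$ can be large even if $(x,y)$ contains no point of $Z$.
However, this cannot happen for many disjoint intervals at once.

\begin{lemma}\label{L:packing}
There is an absolute constant $C_1$ such that any $m$ disjoint intervals
$(x_a,y_a)$ with endpoints in $\Omega$ satisfy
$\sum_{a=1}^mD(x_a,y_a)\le C_1(k+m)$.
\end{lemma}

\begin{proof}
Call a triple $(a,e,l)$ \emph{occupied} if $e\in\{x_a,y_a\}$, $l$ is an
integer with $2^l\le y_a-x_a$, and $2^l\le\abs{z-e}<2^{l+1}$ for some
$z\in Z$. If $\abs{z-x}\le\frac12\abs{z-y}$, then $\abs{z-x}\le y-x$ and
$\abs{z-y}$ is within a factor $2$ of $y-x$. The same holds with the roles of
the two endpoints exchanged. It follows that $\sum_aD(x_a,y_a)$ is at most
$2m$ plus four times the number of occupied triples.

The points of $Z$ and the endpoints $x_a,y_a$ cut out at most $k+2m$ bounded
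intervals $\gamma$. For each occupied triple, choose $z$ as above, and give
the charge $2^{-l}\abs{\gamma}$ to each $\gamma$ lying between $e$ and $z$.
Every occupied triple distributes a total charge of at least $1$.

Now fix $\gamma$ and $l$. A triple $(a,e,l)$ can charge $\gamma$ only if
$\abs{\gamma}\le2^{l+1}$ and $e$ is within $2^{l+1}$ of $\gamma$. There are
$O(1)$ such pairs $(a,e)$, because the intervals $(x_a,y_a)$ concerned are
disjoint and have length at least $2^l$. The total charge received by
$\gamma$ is therefore at most a constant times
$\sum_{l:\,2^{l+1}\ge\abs{\gamma}}2^{-l}\abs{\gamma}\le4$. So there are
$O(k+m)$ occupied triples.
\end{proof}

To finish the proof of \eqref{E:dinfty}, define for $y\in\Omega$
\[
V(y)=\E N(y)+\sup\sum_a\big(D(x_a,y_a)-C_1\big).
\]
The supremum is over finite, possibly empty, families of disjoint open
intervals with endpoints in $\Omega\cap(-\infty,y]$. Both terms are
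nondecreasing in $y$, and $0\le V\le(C_1+1)k$ by Lemma \ref{L:packing}. For
$x<y$,
\begin{equation}\label{E:control}
\E N(y)-\E N(x)\le V(y)-V(x),\qquad D(x,y)\le C_1+V(y)-V(x).
\end{equation}

It suffices to bound $\max_{\Omega'}\abs{X}$ uniformly over finite sets
$\Omega'\subset\Omega$. For each integer $b$, retain the smallest and the
largest $x\in\Omega'$ with $\lfloor V(x)\rfloor=b$, if there are any. Label
them $2b$ and $2b+1$, using only the first label if they coincide. The labels
lie in an interval of length $O(k)$. By the monotonicity of $N$ and
\eqref{E:control},
\begin{equation}\label{E:retained}
\max_{x\in\Omega'}\abs{X(x)}\le1+\max_a\abs{X_a},
\end{equation}
where $X_a$ is the value of $X$ at the retained point with label $a$. Lemma
\ref{L:increment} and \eqref{E:control} give
$\norm{X_a-X_{a'}}_{L^4}\lesssim\abs{a-a'}^{1/2}$.

Consider the labels in a window of length $\ell$. Bisect the window
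repeatedly, and choose one label in each piece which contains any. There are
at most $2^j$ pieces at stage $j$, so the oscillation of $X_a$ over the
window has $L^4$ norm at most a constant times
\[
\sum_{j\ge0}2^{j/4}(2^{-j}\ell)^{1/2}\lesssim\sqrt\ell.
\]
Now cover the labels by $m$ windows of length $O(k/m)$. Apply
\eqref{E:pointwise} to one point in each window, and Markov's inequality to
the fourth power of each oscillation. For $u\ge1$ this yields
\[
\Prob\Big[\max_a\abs{X_a}>2u\sqrt k\Big]
\lesssim me^{-cu^2}+m\frac{(k/m)^2}{k^2}=me^{-cu^2}+\frac1m.
\]
Choosing $m=\lceil e^{cu^2/2}\rceil$ and using \eqref{E:retained} gives
$\Prob[k\,d_\infty(\mu_E,\mu)>3u\sqrt k]\lesssim e^{-cu^2/2}$. This implies
both parts of \eqref{E:dinfty}. \qed

\section{Proofs of Theorems \ref{T:sharp}, \ref{T:location} and
\ref{T:local}}\label{S:other}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
For an eigenvalue $t$ of $T$, let $w_t$ denote the squared norm of the
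component of $g$ in the corresponding eigenspace.

For the first example, give $T$ the simple eigenvalues $\pm1$ and
$\pm(1+\eps)$, and $k-3$ further distinct eigenvalues forming a fixed
symmetric subset of $(-1,1)$. Choose the multiplicities of the latter so that
the dimension is $n$. Let $\omega$ be the monic polynomial of degree $k+1$
vanishing on the spectrum. The cyclic subspace of $v$ has dimension $k+1$,
and has an orthonormal eigenbasis in which $g=(\sqrt{w_t})_t$. Since
$\sum_tp(t)/\omega'(t)=0$ when $\deg p<k$, the unit normal $q$ to $E$ in this
subspace is proportional to $\big(1/(\sqrt{w_t}\,\omega'(t))\big)_t$.

As $\eps\to0$, the numbers $\abs{\omega'(t)}$ at the four outer eigenvalues
tend to $0$ with ratios tending to $1$, while the others stay bounded below.
Hence
\[
\tr T_E=-\inprod{Tq}{q}\longrightarrow\frac{A_--A_+}{A_-+A_+},
\]
where $A_+$ and $A_-$ are independent copies of
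$\abs{g_1}^{-2}+\abs{g_2}^{-2}$. The limit is not constant, and its law does
not depend on $k$ or $n$. Since $k\,d_1(\mu_E,\mu)\ge\abs{\tr T_E-\E\tr T_E}$
and $\rho(T)\to1$, the first claim follows by bounded convergence.

For the second example, let $m=\lfloor(k-1)/3\rfloor$ and $M>1$. Let
$\Sigma=\{\pm M^d:0\le d<m\}$, and let $\Sigma'\subset(0,1)$ have $k-3m$
elements. Now let $\omega$ be the monic polynomial of degree $k-m$ vanishing
on $\Sigma\cup\Sigma'$. For $t=\pm M^d$, define $c_t>0$ by
\[
\abs{t}\,c_t^2\,\omega'(t)^2=M^{-d^2}.
\]
Give $T$ the simple eigenvalues $t$ and $t+\eps c_t$ for $t\in\Sigma$, and
write $w_t'$ for the weight of $t+\eps c_t$. The remaining eigenvalues are
the points of $\Sigma'$, with multiplicities making the dimension $n$.

The count $N(0)$ is the index of the form $p\mapsto\inprod{Tp(T)g}{p(T)g}$ on
polynomials of degree less than $k$. Write $p=p_0+\eps^{-1}\omega p_1$, with
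$\deg p_0<k-m$ and $\deg p_1<m$. In these variables the form converges, as
$\eps\to0$, to
\[
\sum_{t\in\Sigma'}tw_t\abs{p_0(t)}^2+\sum_{t\in\Sigma}t\Big(w_t\abs{p_0(t)}^2
+w_t'\abs{p_0(t)+c_t\omega'(t)p_1(t)}^2\Big).
\]
The $k-m$ values $p_0(t)$ are free variables. Completing the square in each
of them splits off a nondegenerate diagonal form of index $m$. What remains
is
\[
\sum_{d=0}^{m-1}M^{-d^2}
\Big(u_d^+\abs{p_1(M^d)}^2-u_d^-\abs{p_1(-M^d)}^2\Big),
\]
where $u_d^\pm=w_tw_t'/(w_t+w_t')$ for $t=\pm M^d$. These $2m$ variables are
independent, with a common continuous law. In the basis $M^{-a^2/2}z^a$,
$0\le a<m$, the last form has matrix entries
\[
\sum_{d=0}^{m-1}M^{-[(d-a)^2+(d-b)^2]/2}\big(u_d^+-(-1)^{a+b}u_d^-\big).
\]
As $M\to\infty$ this matrix tends to $\operatorname{diag}(u_a^+-u_a^-)$,
which is almost surely nonsingular and has index distributed as
$\mathrm{Binomial}(m,\frac12)$. Taking $M$ large and then $\eps$ small
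therefore makes the law of $N(0)-m$ as close as desired to this binomial law.
Hence $k\,\E d_\infty(\mu_E,\mu)\ge\E\abs{N(0)-\E N(0)}\ge c\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:location}]
The characteristic polynomial of $T_{E_0}$ minimizes
$\norm{p(T)(1,\dotsc,1)}_2=\norm{p(T)}_{HS}$ among monic polynomials of
degree $k$. Thus $\nu=\mu_{E_0}$, and the task is to bound
$\E\norm{\theta(\xi)-\theta(0)}_1$.

Let $G(\xi)=(e^\xi)_{E_0}$. Then
$\partial\log\det G/\partial\xi_i=\ell_i$, while \eqref{E:Markov} gives
$\sum_j\abs{\partial\theta_j/\partial\xi_i}\le2\rho\ell_i$. So if
$\xi\le\xi'$ coordinatewise,
\begin{equation}\label{E:monotone}
\norm{\theta(\xi')-\theta(\xi)}_1\le2\rho\log\frac{\det G(\xi')}{\det G(\xi)}.
\end{equation}
Let $\eps=(2k)^{-4}$, and change the weights in three steps:
\[
1\ \longrightarrow\ 1+\eps w_i\ \longrightarrow\ \eps+w_i\
\longrightarrow\ w_i.
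\]
Write $G=G(\xi)$. By \eqref{E:monotone}, the first step moves $\theta$ by at
most $2\rho\log\det(I+\eps G)\le2\rho\eps\tr G$, which has mean
$2\rho\eps k$. In the second step each weight is multiplied by a factor in
$[\eps,1/\eps]$, so by Lemma \ref{L:Lipschitz} the displacement is at most
$\rho\log(1/\eps)$. In the third step it is at most
\[
2\rho\log\det(I+\eps G^{-1})\le8\rho\,\eps^{1/4}\tr G^{-1/4}.
\]
Jensen's inequality, applied to each eigenvector of $G$, gives
$\tr G^{-1/4}\le\sum_i(\pi_{E_0})_{ii}\,w_i^{-1/4}$. The right side has mean
$k\,\E\abs{g_1}^{-1/2}\lesssim k$. Altogether
$\E\norm{\theta(\xi)-\theta(0)}_1\lesssim\rho\log2k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
The first part is Lemma \ref{L:smooth} with $S=(T-x)/r$.

For the second, let $\Lambda=\log(2+\rho/\Delta)$. Outside
$[\lambda_n,\lambda_1]$ the process $X$ vanishes, so let
$x\in\Omega\cap[\lambda_n,\lambda_1]$ and $S=T-x$. With at most one
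exception, the distinct eigenvalues of $S$ have modulus in
$[\Delta/2,2\rho]$. Hence only $O(\Lambda)$ of the martingale differences
$\E_{2r}J-\E_rJ$ are nonzero. By Lemma \ref{L:step}, each is conditionally
subgaussian with an absolute constant, so
$\norm{X(x)}_\psi\lesssim\sqrt\Lambda$. The maximum on the right of
\eqref{E:retained} has $O(k)$ terms, and therefore has mean
$O(\sqrt{\Lambda\log2k})$.
\end{proof}

\section{Discussion}\label{S:discussion}

For a random coordinate subspace, Chatterjee and Ledoux \cite{CL} showed that
$\E d_\infty(\mu_E,\mu)\lesssim k^{-1/2}\log2k$, with an exponential tail.
For a uniformly distributed subspace, the theorem of \cite{MM} gives
$\E d_1(\mu_E,\mu)\lesssim\rho(T)n^{-2/7}$, and the rate was improved to
$(kn)^{-1/3}$ in \cite{MM2}. The three models are different, so none of these
results implies another. It is still worth noting that \eqref{E:dinfty} has
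no logarithm, and that for $k$ proportional to $n$ the rate in \eqref{E:d1}
is $1/n$. Theorem \ref{T:sharp} rules out any general gain from large $n$,
but there is a gain when $E$ is far from every eigenvector of the chosen
basis. Keeping the factors $\ell_i$ in \eqref{E:gradient} gives
\[
\E d_1(\mu_E,\mu)\lesssim\frac{\rho(T)}{k}\,\E\max_i\sqrt{\ell_i},
\]
which is of order $\rho(T)/\sqrt{kn}$ when all the $\ell_i$ are of order
$k/n$.

Much of the work on the Lanczos method with a random start follows
Kuczy\'nski and Wo\'zniakowski \cite{KW} and concerns the extreme Ritz
values. Whether the whole output is nearly deterministic was studied by
Garza-Vargas and Kulkarni \cite{GVK}. Within their range $k=O(\log n)$, and
under their hypothesis on the spectrum, they control individual Ritz values
and Jacobi coefficients with errors that decay in $n$. Those estimates are
not consequences of Theorem \ref{T:main}. What Theorem \ref{T:main}
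determines is the extent to which the distribution of the Ritz values remains
concentrated once both restrictions are removed.

Kuijlaars \cite{Kuijlaars}, building on Rakhmanov's work on discrete
orthogonal polynomials \cite{Rakhmanov}, describes the limit of $\mu_E$ by a
constrained energy problem. That theory assumes a limiting spectral
distribution and a separation condition on the eigenvalues. Theorem
\ref{T:location} needs neither. It reduces the location of the Ritz values,
for each fixed $T$, to a deterministic question about the orthogonal
polynomials of the spectral distribution of $T$.

The first multiplier in Lemma \ref{L:annulus} is modeled on the factors in
Newman's rational approximation of $\abs{x}$ \cite{Newman}. Rational
functions are combined with low rank commutators in a similar way in the
theory of displacement structure; see \cite{BT}.

The proofs of the upper bounds use only that $E_0$ is a $k$-dimensional
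Krylov subspace of $T$. Theorems \ref{T:main} and \ref{T:local} therefore
hold, with the same constants, for $E=\mathcal{K}_k(T,f(T)v)$, where $f$ is
any fixed function which is nonzero at $k$ or more distinct eigenvalues. So
does Theorem \ref{T:location}, with $\norm{p(T)f(T)}_{HS}$ in place of
$\norm{p(T)}_{HS}$. This covers polynomial filtering, as well as rational
Krylov subspaces whose poles are chosen independently of $v$. All of these
statements concern exact arithmetic.

Block Krylov subspaces $F+TF+\dotsb+T^{d-1}F$, with $F$ uniformly
distributed, interpolate between the model of \cite{MM}, where $d=1$, and the
present one, where $\dim F=1$. In an eigenbasis of $T$, such a subspace is
the range of a matrix with independent rows. That property alone gives a
weaker form of \eqref{E:d1}.

\begin{prop}
Let $T$ be a real diagonal $n\times n$ matrix. Let $E$ be the range of a
random $n\times k$ matrix $A$ which has independent rows and almost surely
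has rank $k$. Then $\E d_1(\mu_E,\E\mu_E)\le\rho(T)\sqrt{8/k}$.
\end{prop}

\begin{proof}
Here $N(x)=\ind A^*(T-x)A$. Let $N_i(x)$ be the same index with row $i$ of
$A$ replaced by zero, so that $\abs{N-N_i}\le1$. Let $\ell_i=(\pi_E)_{ii}$.
We claim that
\[
\int_{\lambda_n}^{\lambda_1}\abs{N(x)-N_i(x)}\,dx\le4\rho\ell_i.
\]
This is trivial if $\ell_i>\frac12$. Otherwise, shrink row $i$ continuously
to zero, which multiplies $\det A^*A$ by $1-\ell_i$. Along this path
\eqref{E:Markov} holds for analytic branches of the eigenvalues and
eigenvectors. As in \eqref{E:monotone}, the integral is then at most
$-2\rho\log(1-\ell_i)\le4\rho\ell_i$.

Since $\sum_i\ell_i=k$, the Efron--Stein inequality gives
$\int_{\lambda_n}^{\lambda_1}\Var N(x)\,dx\le4\rho k$. The Cauchy--Schwarz
inequality on $[\lambda_n,\lambda_1]$ completes the proof.
\end{proof}

The optimal rates for block size at least two are not determined here.

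Finally, there is no analogue of Theorem \ref{T:main} for arbitrary
operators, that is, for the Arnoldi method. Let $T$ be a nilpotent Jordan
block, realized as multiplication by $z$ on $\C[z]/(z^n)$ with the monomials
orthonormal, and let $k=n-1$. Couple the starting vectors for all $n$ by
truncating one Gaussian power series $f(z)=\sum_{j\ge0}g_jz^j$. Write
$1/f=\sum_ja_jz^j$ near $0$. Then $E$ consists of those $u$ for which the
coefficient of $z^{n-1}$ in $u/f$ vanishes. Its unit normal $q$ is therefore
proportional to $(\overline{a_{n-1-j}})_{0\le j<n}$, and by Cramer's rule
\[
\det(z-T_E)=\sum_{j=0}^{n-1}\inprod{T^jq}{q}z^{n-1-j}.
\]

Suppose that $f$ has exactly one zero in $\{\abs{z}\le0.9\}$, counted with
multiplicity, and that its modulus is $r\in(0,0.9)$. Then $\abs{a_j}r^j$ has
a positive limit. With constants depending on $f$ but not on $n$, it follows
that $\abs{\inprod{T^jq}{q}}=O(r^j)$, and that $\abs{\inprod{T^{n-1}q}{q}}$
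is of exact order $r^{n-1}$. So $r^{-k}\det(rz-T_E)$ is monic, has bounded
coefficients, and has a constant term bounded away from zero. Apply Jensen's
formula to this polynomial and to its reversal. It shows that all but
boundedly many Ritz values lie in any given neighborhood of the circle
$\abs{z}=r$.

By Rouch\'e's theorem, this situation occurs with positive probability with
$r$ near $\frac14$, and with positive probability with $r$ near $\frac34$.
The distribution of the Ritz values of a Jordan block thus remains random as
$n\to\infty$.

\end{document}
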